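# Arbitrarily Weak Age-Selective Predation Can Rule Out Global Stabilization of a Predator-Prey PDE by Any Harvest Capped below Washout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veil, Krstić, Karafyllis, Diagne and Sawodny obtain regional stabilization of an age-structured predator-prey system with one harvest acting on both species. We ask how far that result can be extended when the harvest has an upper bound and the prey's vulnerability decreases with age, by a relative amount of order $\varepsilon$. Their model is the case $\varepsilon=0$. We assume that the predator's food kernel is positive at the maximal age, or that it vanishes at both ends of the age interval, linearly at the maximal age, as in their simulations.

For $\varepsilon=0$, every cap above the equilibrium harvest permits global stabilization. For every sufficiently small $\varepsilon>0$, global stabilization is possible if and only if the cap is at least the washout rate, the smaller of the two intrinsic growth rates. Below that rate, we determine the size of the set of recoverable states. Among states whose age distributions are close to equilibrium, it lies between two sublevel sets of the Volterra Lyapunov function, both at levels of order $1/\varepsilon$. Beyond the outer level, every admissible input produces unbounded oscillations. The inner level is attained by a saturated static output feedback.

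## I. Introduction

A harvest that cannot tell predator from prey is a weak actuator. In practice it is also bounded above. A natural reference for this bound is the *washout rate*, beyond which constant dilution eliminates one species even without predation or starvation. For a single age-structured species, any range of dilution rates around the equilibrium value suffices for global stabilization [2].

For the predator-prey benchmark of [1], we show that the answer depends discontinuously on the model. The benchmark assumes that predation removes all ages of prey at exactly the same rate. An arbitrarily small advantage for older prey can raise the required harvesting capacity all the way to the washout rate.

The reason is that a predator outbreak magnifies small differences in survival. When the outbreak ends, most surviving prey are close to their maximal age. They soon die, and the predator's famine deepens. The larger the outbreak, the larger the factor by which the famine deepens, and a deeper famine prepares a larger outbreak.

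### A. Related Work: Harvesting and Age-Dependent Predation

The closest work is [1]. Using a transformation from [2], it splits the integro-partial differential equations (IPDEs) into two controlled ODEs and two autonomous, stable delay equations. It stabilizes the ODEs globally and estimates regions of attraction for the IPDEs. It also asserts, without proof, that global stability of the IPDEs is unattainable, and it attributes this to the age perturbation and the positivity of the input.

Later work gives regional results for competing species [3] and backstepping designs for larger networks [4]. For predator and prey, [5] constructs strict control Lyapunov functions (CLFs) for ODE models. Reference [6] proves that the reduced ODE of [1] tolerates errors in the growth rates used by the controller. To our knowledge, no outer bound valid for all inputs is known for the region of attraction of the benchmark or of its small perturbations.

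Age-dependent predation is known to affect open-loop stability. Gurtin and Levine [7] found growing oscillations with egg-eating predators. Van den Bosch and Diekmann [8] found that predation on very young prey can instead be stabilizing; see also [9]. These studies have no control input. Here the age dependence is arbitrarily weak, and the oscillations withstand every admissible control.

### B. Contributions

Let $u^*$ be the equilibrium dilution, $\bar u>u^*$ the cap, $\zeta$ the washout rate, and $V$ the CLF of [1].

1. **A limit for all inputs** (Theorem 1). Let $\bar u<\zeta$ and let the food kernel satisfy the endpoint condition in Assumption 2. From any state with nearly equilibrium age distributions and $V\ge C/\varepsilon$, no input keeps the populations bounded, or bounded away from zero.
2. **The order $1/\varepsilon$ is sharp** (Theorem 2). A saturated version of the output feedback proposed in [1] recovers all such states with $1+V\le c/\varepsilon$. At $\varepsilon=0$ it is globally stabilizing.
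3. **The threshold $\zeta$ is sharp** (Theorem 3). With cap $\zeta$ and suitable gains, the same feedback is globally stabilizing for all small $\varepsilon$.

Thus the impossibility asserted in [1] fails for the benchmark itself. Under a cap below washout and Assumption 2, it holds for models arbitrarily close to the benchmark.

The main new tool is a comparison of ancestral lineages, which controls the prey's age profile during an outbreak for any bounded birth kernel. The CLF and the unsaturated feedback are taken from [1]. The lineage representation is a standard Feynman–Kac formula. We also use the renewal density theorem [10] and Birkhoff's contraction theorem [11], whose use in demography is classical [12].

*Organization.* Section II introduces the model. Section III analyzes the prey's age profile, and Section IV proves the impossibility result. Sections V and VI give the matching feedback results. Section VII discusses the example of [1], and Section VIII concludes.

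*Notation.* Dots and primes denote time and age derivatives. Integrals without limits run over $[0,A]$. We write $z_t=z(\cdot,t)$ and $\operatorname{osc}f=\max f-\min f$. Positive constants $c,C$ may change from line to line. They may depend on the kernels, the setpoint, the input bounds and the gains. They never depend on $\varepsilon\in[0,1]$, the initial state or the particular input.

## II. System Model

The densities $x_1$ of the prey and $x_2$ of the predator, at ages $a\in[0,A]$, satisfy

$$
\begin{aligned}
\dot x_1+x_1'&=-\big[\mu_1(a)+u+(1+\varepsilon s(a))Y\big]x_1,\\
\dot x_2+x_2'&=-\big[\mu_2(a)+u+X\big]x_2,\\
x_i(0,t)&=\int k_ix_i\,da,\qquad
Y=\int g_1x_2\,da,\qquad X=\frac1{\int g_2x_1\,da}.
\end{aligned}\tag{1}
$$

Here $Y$ is the predation pressure and $X$ is the predator's starvation rate. Setting $\varepsilon=0$ gives the model of [1].

**Assumption 1.** The functions $\mu_i,k_i\ge0$ are bounded and measurable, with $\int k_ie^{-\int_0^a\mu_i}da>1$. The kernels $g_i\ge0$ are Lipschitz and not identically zero. The function $s$ is Lipschitz, $s(A)=0$, and $s'\le-1$ almost everywhere.

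Assumption 1 holds throughout, and we write $s_0=s(0)$. An example is $s(a)=A-a$. The next assumption is needed only for the negative results.

**Assumption 2 (Food kernel).** One of the following holds:

- (a) $g_2(A)>0$;
- (b) $g_2(0)=g_2(A)=0$ and $g_2(a)\ge c(A-a)$ near $A$.

For $\ell\ge1$, we set $\Lambda(\ell)=\ell$ in case (a) and $\Lambda(\ell)=1+\ln\ell$ in case (b).

States are pairs of positive continuous functions satisfying the boundary conditions. Solutions are understood along characteristics.

### A. Steady-State Analysis

Let $\zeta_i>0$ be the Lotka–Sharpe rates. They are defined by requiring that $\tilde k_i=k_in_i$ be a probability density, where $n_i(a)=e^{-\int_0^a(\mu_i+\zeta_i)}$. The washout rate is

$$\zeta=\min(\zeta_1,\zeta_2).$$

Fix $u^*\in(0,\zeta)$, and put $b=\zeta_1-u^*$ and $\bar\zeta=\max(1,\zeta_1,\zeta_2)$.

**Proposition 1 (Equilibrium).** For $u=u^*$, system (1) has a unique positive equilibrium $x^*$. It satisfies $X^*=\zeta_2-u^*$, $Y^*\in[b/(1+s_0),b]$, and

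$$x_1^*\propto n_1(a)\,e^{\int_0^a[b-(1+\varepsilon s)Y^*]},\qquad x_2^*\propto n_2 .$$

*Proof.* Integrate the stationary equations. The predator's boundary condition gives $X^*$. The prey's reads $\int\tilde k_1e^{\int_0^a[b-(1+\varepsilon s)Y^*]}da=1$. Its left side is strictly decreasing in $Y^*$, at least $1$ at $b/(1+s_0)$, and at most $1$ at $b$. The values $X^*,Y^*$ fix the two amplitudes. ∎

We measure the distance to equilibrium and the distortion of the age distributions by

$$\|x\|_*=\max_{i,a}\Big|\ln\frac{x_i}{x_i^*}\Big|,\qquad \omega_i=\operatorname{osc}\ln\frac{x_i}{x_i^*},\qquad\omega=\omega_1+\omega_2 .$$

The set $\omega=0$ corresponds to the plane $\psi=0$ of [1]. Global asymptotic stability means Lyapunov stability together with convergence of every solution, both in $\|\cdot\|_*$.

The CLF of [1], evaluated at the signals $X,Y$ and with weight $\kappa\in(0,1]$, is

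$$V=X-X^*-X^*\ln\frac X{X^*}+(1+\kappa)\Big(Y-Y^*-Y^*\ln\frac Y{Y^*}\Big).$$

It satisfies

$$c(1+V)\le X+Y+|\ln X|+|\ln Y|\le C(1+V).\tag2$$

### B. System Transformation

Removing the age-independent rates from (1) leaves problems of the form

$$\dot w+w'=-s(a)q(t)w,\qquad w(0,t)=\int kw\,da,\tag3$$

where $k$ is a bounded probability density.

Define a random path $\alpha$ that starts at $A$ and decreases at unit speed. Whenever it reaches $0$, it jumps to an independent age drawn from $k$. It records the ages along a lineage, backward in time. With $h=A-a$,

$$w(a,t)=\mathbb E\Big[w_0(\alpha(t+h))\exp\Big(-\int_0^ts(\alpha(\tau+h))\,q(t-\tau)\,d\tau\Big)\Big].\tag4$$

To obtain (4), integrate back along a characteristic, insert the boundary condition, and repeat. Almost surely only finitely many jumps occur, so dominated convergence applies.

For $q=0$, the solution operator of (3) is positive and preserves constants. We denote it by $\mathcal T_i(t)$ when $k=\tilde k_i$. It conserves the reproductive value $R_i[w]=\int\pi_iw\,da$, where $\pi_i(a)=\int_a^A\tilde k_i$.

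**Lemma 1 (Mixing).** There is $T>0$ such that, for every positive profile $w$,

$$cR_i[w]\le\mathcal T_i(T)w\le CR_i[w],\qquad\int_0^1(\mathcal T_i(t)w)(0)\,dt\le CR_i[w].$$

*Proof.* The birth rate $B(t)=(\mathcal T_i(t)w)(0)$ equals $f+H*f$, where $H=\sum_{n\ge1}\tilde k_i^{*n}$ and $f(t)=\int_0^{A-t}\tilde k_i(a+t)w(a)\,da$. The function $f\ge0$ is supported in $[0,A]$ and has integral $R_i[w]$.

For a bounded, compactly supported probability density, the renewal density $H$ is bounded and tends to the reciprocal of the mean [10, Sec. XI.3]. Both claims follow, since $(\mathcal T_i(T)w)(a)=B(T-a)$ for $T\ge A$. ∎

Put $z=x_1/n_1$ and $\tilde g=g_2n_1$, so that $1/X=\int\tilde gz\,da$. Up to the factor $\exp\int_0^t(\zeta_1-u-Y)$, the function $z$ solves (3) with $k=\tilde k_1$ and $q=\varepsilon Y$. Hence (4) gives

$$e^{\int_t^{t+\tau}[\zeta_1-u-(1+s_0)Y]}\,\mathcal T_1(\tau)z_t\ \le\ z_{t+\tau}\ \le\ e^{\int_t^{t+\tau}[\zeta_1-u-Y]}\,\mathcal T_1(\tau)z_t .\tag5$$

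Let $u$ be bounded and measurable, or a bounded locally Lipschitz function of $(X,Y)$. The usual contraction argument gives a unique local solution. Both densities grow at most exponentially, so $Y$ is locally bounded. By (5), so is $X$. Both densities therefore stay away from zero on bounded intervals, and the solution is global.

**Proposition 2 (System Transformation).** Put $v=u-u^*$, $\phi_1=X^*-X$ and $\phi_2=Y-Y^*$. Then

$$\dot X=X(v+\phi_2+d_1),\qquad\dot Y=Y(-v+\phi_1+d_2),\tag6$$

where $|d_1|\le C(\varepsilon|\phi_2|+e^{\omega_1}-1)$ and $|d_2|\le C(e^{\omega_2}-1)$. The function $\omega_2$ is nonincreasing. For some $\gamma>0$ independent of $\varepsilon$,

$$
\begin{aligned}
\omega_1(t)&\le Ce^{-\gamma t}\omega_1(0)+C\varepsilon\int_0^te^{-\gamma(t-\tau)}|\phi_2(\tau)|\,d\tau,\\
\omega_2(t)&\le Ce^{-\gamma t}\omega_2(0).
\end{aligned}\tag7
$$

*Proof.* The ratio $f=x_1/x_1^*$ satisfies $\dot f+f'=-(v+\phi_2+\varepsilon s\phi_2)f$, with boundary kernel $k^*=k_1x_1^*/x_1^*(0)$. The probability density $\bar g=X^*g_2x_1^*$ is Lipschitz uniformly in $\varepsilon$, and $X^*/X=\int\bar gf$. Therefore

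$$\frac d{dt}\int\bar gf=-\int(v+\phi_2+\varepsilon s\phi_2)\bar gf+\Big[\bar g(0)f(0)-\bar g(A)f(A)+\int\bar g'f\Big].$$

The bracket vanishes for constant $f$. Its modulus is thus at most $C\operatorname{osc}f\le C(e^{\omega_1}-1)\int\bar gf$. This proves the equation for $X$. The equation for $Y$ follows in the same way, without the $\varepsilon$ term.

Let $\mathcal T^*$ be the solution operator of (3) for $k=k^*$ and $q=0$. It does not increase $\operatorname{osc}\ln f$. By (4),

$$\omega_1(t+\tau)\le\operatorname{osc}\ln\mathcal T^*(\tau)f_t+2\varepsilon s_0\int_t^{t+\tau}|\phi_2| .$$

Multiplication by $x_1^*/n_1$ conjugates $\mathcal T^*$ to the $z$-equation with $(u,Y)$ frozen at $(u^*,Y^*)$. By (5) and Lemma 1, $\operatorname{osc}\ln\mathcal T^*(T)f\le C$ for every positive $f$.

Birkhoff's theorem [11] states that a positive linear map whose image has diameter $D<\infty$ in the projective metric $\operatorname{osc}\ln(f/g)$ contracts that metric by the factor $\tanh(D/4)$. We apply it with $g=1$ and iterate the last display, which gives the bound on $\omega_1$. The same argument with $\mathcal T_2$, and no forcing term, gives the claims on $\omega_2$. ∎

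## III. Age Profile of the Prey under Rising Predation

Rising predation concentrates the prey in a thin layer of ages near $A$. A second layer of newborns is lower by a factor of the layer width.

**Lemma 2 (Selection).** Fix $0<r\le\bar r$ and $\rho>0$. Let $q>0$ be absolutely continuous, with $rq\le\dot q\le\bar rq$ on $[0,t]$. Let $w$ solve (3) with $k=\tilde k_1$ and $\operatorname{osc}\ln w_0\le\rho$. Put $\ell=\ell(t)=1+q(t)\min(t,A)$. Then, with constants depending also on $r,\bar r,\rho$,

$$\frac{w(a,t)}{w(A,t)}\le C\big(e^{-c\ell(A-a)}+\ell^{-1}e^{-c\ell a}\big),\qquad 0\le a\le A,\tag8$$

$$\frac{w(a,t)}{w(A,t)}\ge c\,e^{-C\ell(A-a)},\qquad A/2\le a\le A.\tag9$$

*Proof.* **Step 1: Comparison of lineages.** Fix a realization of $\alpha$ and put $S(L)=\int_0^Ls(\alpha(\tau))\,d\tau$. For $L\le A$ we have $S(L)=\int_{A-L}^As$. We claim that

$$S(L+h)-S(L)\ge S(h)\qquad(L\ge0,\ 0\le h\le A).\tag{10}$$

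Cut $[L,L+h]$ at the jumps of $\alpha$. The last piece has some length $h'$ and contributes at least $\int_{A-h'}^As$. The other pieces, of lengths $h_j$, end at age zero. Since $s$ decreases, they contribute

$$\sum_j\int_0^{h_j}s\ \ge\ \int_0^{h-h'}s\ \ge\ \int_{A-h}^{A-h'}s .$$

This proves (10).

Now let $h=A-a$ and $\Delta(L)=S(L+h)-S(h)-S(L)$. Then $0\le\Delta\le s_0h$. For $L\le a$,

$$\Delta(L)=\int_0^L[s(a-\tau)-s(A-\tau)]\,d\tau\in[Lh,\,CLh].$$

For $a\le L\le A$, apply (10) to the interval $[A,L+h]$. This gives

$$\Delta(L)\ge\int_0^as+S(L-a)-S(L)=\int_0^as-\int_{A-L}^{A-L+a}s\ \ge\ a(A-L).\tag{11}$$

Consequently, for all $L\le A$,

$$\Delta(L)\ge\min(a,L)\big(A-\max(a,L)\big)\ge A^{-2}a(A-a)L(A-L).\tag{12}$$

**Step 2: The old layer.** Define a positive measure on $[0,t]$ by

$$\nu(dL)=\dot q(t-L)\,dL+q(0)\delta_t(dL).$$

Then $q(t-\tau)=\nu([\tau,t])$, and $\nu$ has total mass $q(t)$. If $t\le A/2$, its atom has mass at least $cq(t)$. If $t>A/2$, its density on $[0,A/2]$ is at least $cq(t)$.

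By Fubini's theorem, the integral in the exponent of (4) at age $a$ exceeds the one at age $A$ by $\int_{[0,t]}\Delta\,d\nu$. By (12) and $\Delta\ge0$, this excess is at least $c(\ell-1)a(A-a)$ for every realization. The two factors $w_0$ differ by a ratio of at most $e^\rho$. Hence

$$w(a,t)\le Ce^{-c\ell a(A-a)}w(A,t).\tag{13}$$

This proves (8) for $a\ge A/2$. For these ages we also have $\Delta(L)\le Ch\min(L,A)$, which proves (9).

**Step 3: Intermediate ages.** Let $a_0\in(0,A/4]$ be a constant, to be fixed in Step 4, and let $\min(a_0,t/2)<a<A/2$.

If $a\ge a_0$, then (13) gives $w(a,t)\le Ce^{-c\ell}w(A,t)$. Otherwise $t/2<a<A/4$, so (12) gives $\Delta(t)\ge tA/4$, and the atom of $\nu$ yields the same bound. This bound implies (8).

**Step 4: The newborn layer.** Let $a\le\min(a_0,t/2)$. Then $\ell(t-a)\ge c\ell$. The boundary condition and (13) at time $t-a$ give $w(0,t-a)\le C\ell^{-1}w(A,t-a)$. Thus

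$$w(a,t)\le C\ell^{-1}W,\qquad W:=w(A,t-a)\,e^{-\int_0^as(a-\tau)q(t-\tau)d\tau}.$$

The number $W$ has the representation (4) for the path that first descends from $a$ to $0$ and then follows $\alpha$. Let $S^+$ be the analogue of $S$ for this path.

We have $S^+\ge S$ on $[0,a]$. For $L\ge a$,

$$S^+(L)-S(L)=\int_0^as+S(L-a)-S(L).$$

By the computation in (11), this is at least $aA/2$ on $[a,A/2]$. For every $L\ge a$, it is at least $\int_0^as-as_0\ge-Ca^2$. Since $\nu([a,A/2])\ge cq(t)$,

$$\int_{[0,t]}(S^+-S)\,d\nu\ge(ca-Ca^2)\,q(t),$$

with constants independent of $a_0$. Choose $a_0$ so that the right side is at least $caq(t)/2$. As $q(t)\ge(\ell-1)/A$, we obtain $W\le Ce^{-c\ell a}w(A,t)$. This proves (8). ∎

Such a profile soon supplies much less food, even if predation stops completely.

**Lemma 3 (Famine).** Let Assumption 2 hold, and let a positive profile $w$ satisfy (8) and (9) for some $\ell\ge1$. Then $G(\tau)=\int\tilde g\,\mathcal T_1(\tau)w\,da$ satisfies

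$$G(\tau)\le CG(0)\quad(0\le\tau\le1),\qquad\int_0^1\frac{G(0)}{G(\tau)}\,d\tau\ge c\Lambda(\ell).$$

*Proof.* Normalize $w(A)=1$. Since $\pi_1(a)\le C(A-a)$, estimate (8) gives $R_1[w]\le C\ell^{-2}$. Separating survivors from new births and using Lemma 1, we get

$$G(\tau)\le\int_0^{(A-\tau)_+}\tilde g(a+\tau)w(a)\,da+C\ell^{-2}\max_{a\le\min(\tau,A)}\tilde g(a).$$

In case (a), (9) gives $G(0)\ge c\ell^{-1}$. By (8),

$$G(\tau)/G(0)\le C(e^{-c\ell\tau}+\ell^{-1}).$$

This is bounded, and it is at most $C/\ell$ for $\tau\ge1/2$.

In case (b), (9) gives $G(0)\ge c\ell^{-2}$. We use $\tilde g(a+\tau)\le C(A-a-\tau)$ on the first term of (8), and $\tilde g(a+\tau)\le C(a+\tau)$ on the second. This yields

$$G(\tau)/G(0)\le C(e^{-c\ell\tau}+\tau+\ell^{-1}).$$

This is bounded, and it is at most $C\tau$ for $\tau\ge\ell^{-1/2}$. In both cases, integrating the reciprocal completes the proof. ∎

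## IV. Loss of Global Stabilizability below Washout

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $u^*<\bar u<\zeta$. There are $\rho_*,C_*>0$ with the following property. Let $\varepsilon\in(0,1]$, and let the initial state satisfy

$$\omega(0)\le\rho_*,\qquad V(0)\ge C_*/\varepsilon .$$

Then, for every measurable $u:[0,\infty)\to[0,\bar u]$,

$$\liminf_{t\to\infty}X=\liminf_{t\to\infty}Y=0,\qquad\limsup_{t\to\infty}X=\limsup_{t\to\infty}Y=\infty .$$

Moreover, there are times $\tau_n\uparrow\infty$ at which the depths $K_n=\ln(1/Y(\tau_n))$ satisfy

$$K_0\ge cV(0),\qquad K_{n+1}\ge cK_n\Lambda(1+\varepsilon K_n)\ge2K_n .\tag{14}$$

Since the input is arbitrary, the theorem covers dynamic, discontinuous and full-state feedback with exact knowledge of the model.

We first fix some constants. Put $r=(\zeta-\bar u)/3$, $\bar r=\bar\zeta+r$ and $y_0=r/(1+s_0)$. By Proposition 2, we can choose $\rho_*\le1$ so that $\omega(0)\le\rho_*$ implies $|d_2|\le r$ for all time. Then

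$$\dot Y=Y(r_2(t)-X),\qquad2r\le r_2\le\bar r,\qquad3r\le\zeta_1-u\le\bar r.\tag{15}$$

By Proposition 1, Lemma 1 and (5), there is $\rho_0$ such that $\operatorname{osc}\ln z_t\le\rho_0$ whenever $\omega_1(t)\le1$, and also whenever $Y\le y_0$ on $[t-T,t]$.

The next two lemmas describe the two halves of a cycle. They use (15) and apply after any shift of the time origin.

**Lemma 4 (Outbreak and collapse).** Suppose that $\operatorname{osc}\ln z_0\le\rho_0$. Then $t_1=\min\{t\ge0:X(t)\ge r\}$ is finite, and $E=Y(t_1)$ satisfies

$$E\ge Y(0),\qquad E\ge c\ln(1/X(0))-C.\tag{16}$$

If $E\ge C$, there is $t_2\ge t_1$ such that

$$X(t_2)\ge cE,\qquad\ln\frac1{Y(t_2+1)}\ge cE\,\Lambda\big(1+\varepsilon E\min(t_1,A)\big).\tag{17}$$

*Proof.* Before $t_1$ we have $rY\le\dot Y\le\bar rY$. If this lasted forever, (5) would give $X\to\infty$, a contradiction. Thus $t_1<\infty$, $E\ge Y(0)$ and $\int_0^{t_1}Y\le E/r$. The lower bound in (5) gives

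$$\frac1r\ge\frac1{X(t_1)}\ge\frac c{X(0)}e^{-(1+s_0)E/r},$$

which proves (16).

After $t_1$, the function $Y$ need not increase, so we compare it with one that does. Set $Q=0$ on $[0,t_1]$ and $Q(t)=\int_{t_1}^tX$ afterward. Then $\hat Y=Ye^Q$ satisfies $r\hat Y\le\dot{\hat Y}\le\bar r\hat Y$ for all time. Let $t_2\le\infty$ be the first time at which $\int_{t_1}^{t}(\hat Y-Y)=1$.

Up to time $t_2$, replacing $q=\varepsilon Y$ by $q=\varepsilon\hat Y$ changes (4) by a factor of at most $e^{s_0}$. By Lemma 2, for $t\le t_2$ the profile $z_t$ satisfies (8) and (9) with $\ell(t)=1+\varepsilon\hat Y(t)\min(t,A)$. Lemma 3 and (5) then give, for $t\le t_2$ and $0\le\tau\le1$,

$$X(t+\tau)\ge cX(t)e^{\int_t^{t+\tau}Y},\qquad\int_t^{t+1}X\ge cX(t)\Lambda(\ell(t)).\tag{18}$$

For $t_1\le t\le t'\le\min(t_2,t_1+1)$, we have $\int_t^{t'}Y\ge E(t'-t)-1$. Hence

$$X(t)\le CX(t')e^{-E(t'-t)}.\tag{19}$$

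Suppose that $t_2\ge t_1+1$. For large $E$, (19) and $X(t_1)\ge r$ give $Q(t_1+\frac12)\ge1$. Then $\hat Y-Y\ge E/2$ on $[t_1+\frac12,t_1+1]$, which contradicts the definition of $t_2$.

Therefore $t_2<t_1+1$. Integrating (19) twice, with $t'=t_2$, yields

$$1=\int_{t_1}^{t_2}\hat Y(1-e^{-Q})\le e^{\bar r}E\int_{t_1}^{t_2}Q\le\frac{CX(t_2)}E .$$

This is the first bound in (17). By (18), $Q(t_2+1)\ge cE\Lambda(\ell(t_2))$. Finally,

$$Y(t_2+1)\le Ee^{2\bar r}e^{-Q(t_2+1)}.$$

Since $\ell(t_2)\ge1+\varepsilon E\min(t_1,A)$ and $\Lambda\ge1$, the second bound follows for large $E$. ∎

**Lemma 5 (Recovery).** Suppose that $Y(0)=e^{-K}$ with $K\ge C$. Whatever the prey's initial profile, there is $t_3>0$ such that

$$Y(t_3)=y_0,\qquad\operatorname{osc}\ln z_{t_3}\le\rho_0,\qquad\ln(1/X(t_3))\ge cK .$$

*Proof.* While $Y\le y_0$, (5) and (15) show that $\min z_t$ grows at exponential rate at least $2r$. If this lasted forever, we would have $X\to0$ and then $Y\to\infty$. So $Y$ reaches $y_0$ at a first time $t_3$.

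Let $t'$ be the last time before $t_3$ at which $Y=e^{-K/2}$. By (15), for large $K$,

$$t'\ge K/(2\bar r)\ge T,\qquad t_3-t'\ge cK.$$

In particular, $\operatorname{osc}\ln z\le\rho_0$ at both $t'$ and $t_3$. Also $X(t')\le\bar r$, since otherwise $Y$ would decrease just after $t'$ and would have to cross $e^{-K/2}$ again. Hence $\min z_{t'}\ge c$, and so $\min z_{t_3}\ge ce^{cK}$. ∎

*Proof of Theorem 1.* We take $C_*$ large, so $V(0)$ is large. We also have $\operatorname{osc}\ln z_0\le\rho_0$. By (2), at least one of the numbers $\ln(1/Y(0))$, $X(0)$, $Y(0)$, $\ln(1/X(0))$ is at least $cV(0)$. In each case we find $\tau_0$ with $K_0\ge cV(0)$.

- If it is $\ln(1/Y(0))$, take $\tau_0=0$.
- If it is $X(0)$, then $\max z_0\le C/X(0)$, and (5) gives $X\ge cX(0)$ on $[0,1]$. Thus $\ln Y(1)\le\ln(CV(0))+\bar r-cV(0)$. Take $\tau_0=1$.
- In the two remaining cases, (16) gives $E\ge cV(0)$. Take $\tau_0=t_2+1$ from Lemma 4.

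Now suppose that $\tau_n$ is given and that $\varepsilon K_n$ exceeds a large constant. Apply Lemma 5 from $\tau_n$, and then apply Lemma 4 from the resulting time $t_3$. We obtain $E\ge cK_n$. The growth from $y_0$ to $E$ takes time at least $\bar r^{-1}\ln(E/y_0)\ge A$. So (17) gives a later time $\tau_{n+1}$ with

$$K_{n+1}\ge cK_n\Lambda(1+c\varepsilon K_n).$$

By concavity, $\Lambda(1+cy)\ge c\Lambda(1+y)$ for $c\le1$ and $y\ge0$. Since $\Lambda\to\infty$ and $\varepsilon K_0\ge cC_*$, a large $C_*$ gives (14) by induction.

In the $n$th cycle, both $X$ and $Y$ exceed $cK_n$ at some time, and both fall below $e^{-cK_n}$ at some time. They are positive and continuous on $[0,\infty)$, so $\tau_n\to\infty$. The four limits follow. ∎

**Remark 1.** The proof also applies to inputs in $[-M,\bar u]$ for any fixed $M>0$, after $\bar r$ is increased by $M$. Bounded restocking therefore does not remove the obstruction.

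## V. Regional Stabilization with Capped Dilution

We now show that the level $1/\varepsilon$ is attained. Fix $0<\underline u<u^*<\bar u$ and consider

$$u=\operatorname{sat}_{[\underline u,\bar u]}(u^*+\beta\varphi),\qquad\varphi=\phi_1+(1+\kappa)\phi_2,\tag{20}$$

where $\operatorname{sat}$ is the projection onto the interval. This is the output feedback proposed in [1], with the interaction kernels as sensor kernels and with saturation added. With $m_0=\min(1,u^*-\underline u,\bar u-u^*)$, we require

$$\beta\ge1,\qquad0<\kappa\le m_0/(2\bar\zeta).\tag{21}$$

**Theorem 2.** Let Assumption 1 and (21) hold. Under (20), the equilibrium is locally exponentially stable for all sufficiently small $\varepsilon\ge0$. For every $\rho>0$ there is $c_\rho>0$ such that

$$\omega(0)\le\rho,\qquad\varepsilon(1+V(0))\le c_\rho$$

imply that $\|x(t)\|_*\to0$ exponentially. In particular, for $\varepsilon=0$ the equilibrium is globally asymptotically stable.

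*Proof.* **Step 1: Dissipation.** Put $N=|\phi_1|+|\phi_2|$ and $m=\min(N,1)$. By (6) and (20),

$$\dot V=\kappa\phi_1\phi_2-v\varphi-\phi_1d_1+(1+\kappa)\phi_2d_2,\qquad v\varphi\ge m_0|\varphi|\min(|\varphi|,1).$$

If $\phi_1\phi_2>0$, then $|\varphi|\ge N$. Since $\phi_1\le X^*$ and $\phi_2\ge-Y^*$, we also have $\phi_1\phi_2\le\bar\zeta Nm$. By (21), $v\varphi-\kappa\phi_1\phi_2\ge m_0Nm/2$.

If $\phi_1\phi_2\le0$, there are two possibilities. Either $\min_i|\phi_i|\ge N/4$, so that $|\phi_1\phi_2|\ge N^2/8$, or else $|\varphi|\ge N/4$.

In all cases $v\varphi-\kappa\phi_1\phi_2\ge c_0Nm$ for a constant $c_0>0$. For a large constant $C_0$, define

$$\dot\Omega=-\gamma\Omega+C_0\varepsilon|\phi_2|,\qquad\Omega(0)=C_0\omega(0).$$

Proposition 2 gives $\omega\le\Omega$ and

$$\dot V\le-c_0Nm+C_0N(\varepsilon|\phi_2|+e^\Omega-1).\tag{22}$$

**Step 2: A Lyapunov function.** Put

$$\Omega_0=\min\Big(1,\frac{c_0}{8C_0}\Big),\qquad p=\frac{4C_0^2}{c_0\gamma},\qquad U=V+p\Omega^2 .$$

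Suppose that, for a small constant $\delta$,

$$\varepsilon\le\delta,\qquad\varepsilon|\phi_2|\le\delta,\qquad\Omega\le\Omega_0.\tag{23}$$

Then $\varepsilon|\phi_2|\le\delta m$ and $e^\Omega-1\le2\Omega$. Moreover, $2C_0N\Omega\le\frac14c_0Nm+p\gamma\Omega^2$. For $N\ge1$ this follows from $\Omega\le\Omega_0$, and for $N\le1$ from Young's inequality. Hence

$$\dot U\le-(\tfrac34c_0-C_0\delta)Nm-p\gamma\Omega^2+2pC_0\delta m\Omega .$$

Since $m^2\le Nm$, we can fix $\delta\le\gamma\Omega_0/(2C_0)$ so small that (23) implies

$$\dot U\le-\tfrac12(c_0Nm+p\gamma\Omega^2).\tag{24}$$

On each set $\{V\le M\}$, we have $V\le C_MNm$ and

$$\|x\|_*\le\omega+|\ln(X/X^*)|+|\ln(Y/Y^*)|\le C_M\sqrt U .$$

So every solution that satisfies (23) from some time on converges exponentially. Near the equilibrium, $U(0)\le C\|x(0)\|_*^2$. For $\varepsilon\le\delta$, a small value of $U$ implies (23). This proves local exponential stability.

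**Step 3: The transient.** By (2), $N\le C(1+V)$. For small $c_\rho$, we therefore have $\varepsilon\le\delta$ and $\varepsilon|\phi_2(0)|<\delta$. Let $t_e\le\infty$ be the first time at which $\varepsilon|\phi_2|=\delta$.

On $[0,t_e)$ we have $\Omega\le C_0\rho e^{-\gamma t}+\Omega_0/2$. This is at most $\Omega_0$ after a time $T_\rho$ that depends only on $\rho$. Before $T_\rho$, (22) gives $\dot V\le C_\rho(1+V)$. After $T_\rho$, (24) shows that $U$ is nonincreasing. Thus, on $[0,t_e)$,

$$\varepsilon|\phi_2|\le C_\rho\,\varepsilon(1+V(0))\le C_\rho c_\rho .$$

Taking $c_\rho\le\delta/(2C_\rho)$ forces $t_e=\infty$. Then (23) holds from $T_\rho$ on, and Step 2 applies. ∎

## VI. Global Stabilization with Dilution up to Washout

Once the cap reaches $\zeta$, the harvest can stop the growth of one species. This is enough to bound all late outbreaks.

**Theorem 3.** Let Assumption 1 hold, and use (20) and (21) with $\bar u=\zeta$. If $\zeta_1<\zeta_2$, assume also that

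$$\kappa b\le\frac{\zeta_2-\zeta_1}2,\qquad\beta\ge\frac{4b}{\zeta_2-\zeta_1}.$$

Then there is $\varepsilon_0>0$ such that, for every $\varepsilon\in[0,\varepsilon_0]$, the equilibrium is globally asymptotically and locally exponentially stable.

*Proof.* It suffices to prove that

$$\limsup_{t\to\infty}Y(t)\le M,\tag{25}$$

with $M$ independent of $\varepsilon\in[0,1]$ and of the initial state. Indeed, for $\varepsilon\le\delta/(M+1+\bar\zeta)$, the first two conditions in (23) then hold from some time on. The third follows from the equation for $\Omega$, and Step 2 of the preceding proof applies.

We use $\dot Y/Y=\zeta_2-u-X+d_2$, where $d_2$ decays exponentially by (7).

**Case 1: $\zeta_2\le\zeta_1$.** Choose $M\ge\zeta_1+1$ so that $Y\ge M$ and $X\le\zeta_2+1$ imply $u=\zeta_2$. Then

$$\dot Y/Y\le-\min(X,1)+d_2\qquad\text{whenever }Y\ge M.$$

If $Y\ge M$ held from some time on, (5) would give $X\to\infty$, and hence $Y\to0$. So $Y(t')<M$ at arbitrarily late times $t'$. After such a time, $Y\le M\exp\int_{t'}^\infty|d_2|$. This proves (25).

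**Case 2: $\zeta_1<\zeta_2$.** Put $\chi=(\zeta_2-\zeta_1)/4$. If $X\le\chi$, then $\varphi\ge X^*-\chi-(1+\kappa)b\ge\chi$, and so $u=\zeta_1$.

Write $R(t)=R_1[z_t]$ and $P(t)=\int_{t-T}^tY$. For $t\ge T$, Lemma 1 and (5) give

$$cR(t-T)e^{-(1+s_0)P(t)}\le\frac1{X(t)}\le CR(t-T)e^{-P(t)},\tag{26}$$

and also $R(t)\le CR(t-T)e^{-P(t)}$.

Let $J=\{t\ge T:X(t)\ge\chi\}$. For $t\in J$, the left inequality in (26) gives $e^{-P(t)}\le CR(t-T)^{-1/(1+s_0)}$. Therefore

$$R(t)\le CR(t-T)^\theta\quad(t\in J),\qquad\theta=\frac{s_0}{1+s_0}<1 .$$

At times $t\ge T$ outside $J$, we have $u=\zeta_1$, and $R$ is nonincreasing by (5). The set $J$ is unbounded. Otherwise $Y$ would eventually grow at rate at least $2\chi$, and (5) would force $X\to\infty$.

For $t\ge\min J$, let $t'$ be the last point of $J$ not exceeding $t$. Then $R(t)\le CR(t'-T)^\theta$. Applied to the running maximum of $R$, this shows that $R$ is bounded. Since $t'\to\infty$ as $t\to\infty$, it then gives $\limsup R\le C^{1/(1-\theta)}$.

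At late times, (26) now yields $X\ge ce^P$. Also $\dot Y\le(\zeta_2+1)Y$ at late times, so $P\ge cY$. Hence there is a constant $M$ such that, eventually, $Y\ge M$ implies $X\ge\zeta_2+2$, and so $\dot Y\le-Y$. This proves (25). ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\bar u>u^*$.

1. For $\varepsilon=0$, the equilibrium can be globally asymptotically stabilized with inputs in $[0,\bar u]$.
2. For $0<\varepsilon\le\varepsilon_0$, this is possible if and only if $\bar u\ge\min(\zeta_1,\zeta_2)$. The number $\varepsilon_0$ does not depend on $\bar u$.
3. Let $\bar u<\zeta$ and $\varepsilon\in(0,1]$. Let $\mathcal N$ be the set of states that some input in $[0,\bar u]$ steers asymptotically to the equilibrium. Within $\{\omega\le\rho_*\}$,
$$\{1+V\le c/\varepsilon\}\subset\mathcal N\subset\{V<C_*/\varepsilon\}.$$

*Proof.* Combine Theorems 1–3. The feedback of Theorem 3 is admissible for every cap $\bar u\ge\zeta$. ∎

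## VII. Example and Discussion

The simulations of [1] use

$$A=1,\qquad\mu_i=0.5e^a,\qquad k_i=3e^{-a},\qquad g_i=0.4(a-a^2),\qquad u^*=0.15,$$

for which [1] reports $\zeta_1=\zeta_2\approx1.17$. Assumption 2(b) holds.

Multiply the predation mortality by $1+\varepsilon(1-a)$. At $\varepsilon=0$, any cap above $0.15$ permits global stabilization. For every small $\varepsilon>0$, the cap must be at least $\zeta\approx1.17$, nearly eight times as large. This ratio becomes arbitrarily large as the setpoint $u^*$ decreases.

The unrecoverable states need no distortion in age. For $D>1$, the state $(x_1^*/D,\,x_2^*)$ has $\omega=0$ and $V=X^*(D-1-\ln D)$. For small $\varepsilon$ and a fixed cap between $u^*$ and washout, a uniform loss of prey by the factor $D$ can thus be repaired if $D\le c/\varepsilon$. It cannot be repaired if $D\ge C/\varepsilon$. We have not evaluated these constants numerically.

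The two controllers analyzed in [1] are unbounded above, so Theorem 1 does not apply to them as written. It applies to any implementation on a bounded actuator capped below washout.

## VIII. Conclusion

Under Assumption 2 and a cap below washout, the regional results of [1] cannot be made global in a way that survives a slight decrease of prey vulnerability with age. The capacity needed to restore global stabilization is exactly the washout rate. Below it, and near the equilibrium age distributions, sublevel sets of the Volterra CLF describe the recoverable states up to a constant factor in the level.

The obstruction uses the reciprocal starvation term and the finite maximal age of the benchmark. Other response functions, nonmonotone vulnerabilities, and food kernels outside Assumption 2 are not covered. The sharp constant in the level $1/\varepsilon$ also remains open.
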